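\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Restricted Isometry Orders Multiply under the\\ Randomly Paired Khatri-Rao Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The columnwise Khatri-Rao product of two matrices with $m$ rows has $m^2$ rows, and it is used in the hope of recovering about $m^2$ unknowns. In the underdetermined case, restricted isometry at this scale has been known only for inputs drawn from special distributions. The bounds for general inputs stop at order about $m$. We show that restricted isometry of the inputs is all that is needed, provided their columns are paired at random. Let $A$ and $B$ be arbitrary matrices with $n$ unit norm columns that satisfy the restricted isometry property (RIP) of orders $k_1$ and $k_2$ with constant $\delta$, where $k_1$ and $k_2$ exceed a fixed power of $(\log n)/\varepsilon$. For almost every pairing of the columns, their Khatri-Rao product satisfies the RIP of order $c\,\varepsilon^2k_1k_2$ with constant $\delta^2+\varepsilon$. There is no logarithmic loss. The order is optimal up to a constant factor, the term $\delta^2$ cannot be reduced, and the statement fails for a worst-case pairing. The result extends to any number of factors, and it converts any RIP matrix into a covariance sensing scheme for quadratically many sources.
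\end{abstract}

\begin{IEEEkeywords}
Khatri-Rao product, restricted isometry property, compressive sensing, random permutations, covariance estimation, multiple measurement vectors.
\end{IEEEkeywords}

\section{Introduction}

For $A=[a_1,\dots,a_n]\in\CC^{m_1\times n}$ and $B=[b_1,\dots,b_n]\in\CC^{m_2\times n}$, the columnwise Khatri-Rao (KR) product is the $m_1m_2\times n$ matrix
\[
A\odot B=[\,a_1\otimes b_1\;\; a_2\otimes b_2\;\;\cdots\;\; a_n\otimes b_n\,].
\]
It is the sensing matrix of any problem in which a vector $x$ is observed through $B\operatorname{diag}(x)A^T$.

The $k$th order restricted isometry constant ($k$-RIC) of a matrix $\Phi$ is the smallest number $\delta_k(\Phi)\ge0$ such that
\[
\big|\,\|\Phi x\|^2-\|x\|^2\,\big|\le\delta_k(\Phi)\,\|x\|^2
\]
whenever $x$ has at most $k$ nonzero entries \cite{CT}. The matrix has the restricted isometry property (RIP) of order $k$ if $\delta_k(\Phi)<1$. If $\delta_k(\Phi)<0.307$, then $\ell_1$ minimization recovers every real $k$-sparse vector, stably under noise \cite{CWX}.

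The KR product multiplies the numbers of rows of its inputs. The natural question is whether it also multiplies their RIP orders. Khanna and Murthy \cite{KM} proved that for real $m\times n$ inputs with unit norm columns,
\begin{equation}\label{eq:KM}
\delta_k(A\odot B)\le\max\{\delta_k(A),\delta_k(B)\}^2 .
\end{equation}
This improves the constant and leaves the order unchanged. They left open the problem of a useful bound for $m<k\le m^2$. They also asked why the product can satisfy the $k$-RIP when its inputs do not, and whether one can dispense with random entries.

We answer these questions as follows. No assumption on the RICs of the inputs can give a useful bound at quadratic order for \emph{every} pairing of their columns. For \emph{almost every} pairing, however, the orders multiply, and the constant in \eqref{eq:KM} persists up to the product order. The object of study is
\[
A\odot B\Pi=[\,a_1\otimes b_{\pi(1)}\;\;\cdots\;\;a_n\otimes b_{\pi(n)}\,],
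\]
where $A$ and $B$ are fixed, $\pi$ is a uniformly random permutation, and $\Pi$ is its matrix.

\subsection{Applications involving Khatri-Rao matrices}

\subsubsection{Support recovery from multiple measurement vectors}
Let $x$ be a zero mean random vector with uncorrelated entries and a sparse vector of variances $p$. Covariance methods estimate $p$ in order to locate more sources than there are sensors \cite{PV}. Suppose that one sensing matrix is applied twice, the second time to a fixed shuffle of the sources. The observations are $y_1=Ax+e_1$ and $y_2=A\Pi x+e_2$, with $x,e_1,e_2$ mutually uncorrelated. Then
\begin{equation}\label{eq:cov}
\operatorname{vec}\big(\EE\,y_2y_1^H\big)=(\bar A\odot A\Pi)\,p .
\end{equation}
The RIP order of this product governs how many sources can be recovered.

\subsubsection{Separable signatures}
Suppose that each of $n$ users is given a signature $a_s\otimes b_u$ from two codebooks, for example one in time and one in frequency. The full dictionary $A\otimes B$ contains isometric copies of $A$ and $B$, so its RIP order is at most the smaller of theirs. The matrix $A\odot B\Pi$ describes a random one-to-one assignment of signatures. Its RIP guarantees the detection of every small enough set of active users.

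\subsection{Related Work}

For general inputs, \eqref{eq:KM} and the RIC bounds for Kronecker products \cite{DB} do not raise the order. The Kruskal rank of a KR product is only additive in the worst case \cite{SB}. Kronecker products are near isometries on vectors with $k_1$ active blocks of $k_2$ entries each \cite{RFKEW}. A KR product takes one column from each block, so this does not raise its order either.

For i.i.d.\ subgaussian entries, the bounds of \cite{KM,KMc} reach order $m/\log n$. Fengler and Jung \cite{FJ} obtained order $m^2/\log^2(en/m^2)$ for the centered self product. They combine the Hanson-Wright inequality with a theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann on independent subexponential columns \cite{ALPT}, and the same route applies to two independent subgaussian inputs. Independent columns with heavier tails are treated in \cite{GLPT,Tik}. These are the closest earlier results. All of them assume independent columns with prescribed tail or moment bounds.

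Bhaskara et al.\ \cite{BCMV} showed that robust Kruskal ranks multiply after a Gaussian perturbation of the entries. Their result concerns $n<m_1m_2$ and gives an inverse polynomial least singular value. For random antenna arrays, recovery of one fixed vector at nearly quadratic sparsity is proved in \cite{HRS,RHE}. Randomizing a fixed matrix is also the theme of \cite{KW}, where column signs turn any RIP matrix into a Johnson-Lindenstrauss embedding, and of \cite{KR}, where a fixed matrix is multiplied by a random one. We know of no earlier result that obtains the product order from the RIP of the inputs alone.

Our proof borrows several ideas. Random thinning is a form of Maurey's empirical method, used for RIP estimates in \cite{RV}. Decoupling followed by a decomposition by coefficient size is used in \cite{ALPT,GLPT}. Sparsifying a test vector, and treating the graph of large inner products separately, both appear in Tikhomirov's work \cite{Tik}. The Gaussian averaging in Lemma~\ref{lem:special} is familiar from comparisons of weak and strong moments \cite{Paouris}.

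\subsection{Main Contributions}

\begin{enumerate}
\item For arbitrary inputs of RIP orders $k_1$ and $k_2$, at least polylogarithmic in $n$, the randomly paired KR product has RIP order proportional to $k_1k_2$ (Theorem~\ref{thm:main}). Nothing is assumed about the entries, the coherence or the numbers of rows.
\item The order, the leading term of the RIC and the need to exclude some pairings are all sharp (Proposition~\ref{prop:sharp}).
\item The bound extends to inputs with exchangeable columns, to any number of factors, and to covariance sensing with an arbitrary RIP matrix (Corollaries~\ref{cor:exch}--\ref{cor:cov}).
\end{enumerate}

The key observation is that the RIP of the inputs limits the number of pairs $a_s\otimes b_u$ that correlate strongly with any one vector. A random permutation rarely selects many of these pairs. The main work is to make this statement uniform over all sparse combinations of the selected columns without losing a logarithm.

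Section~\ref{sec:det} describes what is possible for a fixed pairing. Section~\ref{sec:main} states the main result. Section~\ref{sec:prelim} collects the tools for its proof, which is given in Section~\ref{sec:proof}. Section~\ref{sec:concl} concludes.

\emph{Notation:} We write $[n]=\{1,\dots,n\}$, with $n\ge3$. Logarithms are natural. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|x\|_0=|\supp x|$. The matrices $\bar A$ and $A^H$ are the conjugate and the conjugate transpose of $A$, and $A_S$ consists of the columns indexed by $S$. The Hadamard product is $\circ$. Note that $\delta_k=\delta_n$ for $k\ge n$. The letter $C$ denotes a universal constant that may change from line to line.

\section{Deterministic $k$-RIC Bounds and Their Limits}\label{sec:det}

We first record \eqref{eq:KM} in the product form that we need.

\begin{proposition}\label{prop:det}
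If $A$ and $B$ have unit norm columns, then $\delta_k(A\odot B\Pi)\le\delta_k(A)\,\delta_k(B)$ for every $k$ and every permutation.
\end{proposition}

\begin{proof}
Permuting columns does not change RICs, so let $\Pi=I$. For $|S|\le k$ put $E=A_S^HA_S-I$ and $F=B_S^HB_S-I$. Both have zero diagonal, so the Gram matrix of $A_S\odot B_S$ is $(I+E)\circ(I+F)=I+E\circ F$. The matrix $E\circ F$ is a principal submatrix of $E\otimes F$, so its norm is at most $\|E\|\|F\|$.
\end{proof}

The next proposition shows how much can be hoped for beyond this bound. All matrices in it have unit norm columns.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] There is a universal $c'>0$ with the following property. If $n\ge2m$ is a multiple of $m$, there is a real $m\times n$ matrix $A$ with $\delta_\kappa(A)\le1/2$ for all $\kappa\le c'm/\log n$, such that $A\odot A$ maps two different nonnegative $m$-sparse vectors to the same point.
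\item[(b)] If $n>k_1k_2$, there are $A,B$ with $\delta_{k_1}(A)<1$ and $\delta_{k_2}(B)<1$ such that $\delta_k(A\odot B\Pi)=(k-1)/(k_1k_2)$ for every permutation and every $k\le n$.
\item[(c)] If $n$ is even and $0<\delta<1$, there is an $A$ with $\delta_k(A)=\delta$ for all $k\ge2$ such that $\delta_2(A\odot A\Pi)=\delta^2$ with probability at least $1/3$.
\end{enumerate}
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

\emph{Remark 1:} By part (a), inputs of RIP order $m/\log n$ can have a product from which no algorithm recovers all $m$-sparse vectors. Parts (b) and (c) show that, even under random pairing, one cannot guarantee an order above $k_1k_2$ or a constant below $\delta^2$.

\section{$k$-RIC Bound under Random Pairing}\label{sec:main}

Our main result attains both limits at once, up to a constant factor in the order and an arbitrarily small addition to the RIC.

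\begin{theorem}\label{thm:main}
There are universal constants $c,C_0>0$ for which the following holds. Let $A\in\CC^{m_1\times n}$ and $B\in\CC^{m_2\times n}$ have unit norm columns, and suppose that $\delta_{k_1}(A)\le1$ and $\delta_{k_2}(B)\le1$ for some $k_1,k_2\le n$. Let $\gamma\ge1$ and $0<\varepsilon\le1$, and suppose that
\[
\min\{k_1,k_2\}\ \ge\ r:=\big\lceil C_0\,\varepsilon^{-4}(\gamma\log n)^{13}\big\rceil .
\]
If $\Pi$ is a uniformly random permutation matrix, then with probability at least $1-2n^{-\gamma}$,
\begin{equation}\label{eq:main}
\delta_k(A\odot B\Pi)\le\delta_r(A)\,\delta_r(B)+\varepsilon
\qquad\text{for all } k\le\frac{c\,\varepsilon^2}{\gamma}\,k_1k_2 .
\end{equation}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\emph{Remark 2:} If $\delta_{k_1}(A)$ and $\delta_{k_2}(B)$ are at most $\delta$, the bound in \eqref{eq:main} is at most $\delta^2+\varepsilon$. It is often much smaller, because the input RICs enter only at the polylogarithmic order $r$. The range of $k$ can extend far beyond $m_1$ and $m_2$, where neither input satisfies the $k$-RIP.

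\emph{Remark 3:} Every RIP theorem for a structured matrix now gives one for its KR products. For example, $m$ random rows of the Fourier matrix have RIP order proportional to $m/(\log^2m\,\log n)$ \cite{HR}. The randomly paired product of such a matrix with itself therefore has order proportional to $m^2/(\log^4m\,\log^2n)$.

When one input has exchangeable columns, the random pairing is already present.

\begin{corollary}\label{cor:exch}
Let $A$ and $B$ be independent random matrices with unit norm columns, and let the columns of $B$ be exchangeable. Let $r\le k_1,k_2\le n$, and suppose that $\delta_{k_1}(A)\le1$ and $\delta_{k_2}(B)\le1$ hold together with probability at least $1-\eta$. Then \eqref{eq:main} holds with $\Pi=I$, with probability at least $1-\eta-2n^{-\gamma}$.
\end{corollary}

\begin{proof}
The pairs $(A,B)$ and $(A,B\Pi)$ have the same law. Apply Theorem~\ref{thm:main} conditionally on $A$ and $B$.
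\end{proof}

\emph{Remark 4:} Normalized subgaussian matrices have RIP order proportional to $m/\log n$ \cite{BDDW}. For them Corollary~\ref{cor:exch} gives order $m^2/\log^2n$, once $m$ exceeds a fixed power of $\log n$. This matches the rate of \cite{ALPT,FJ} when $n\ge m^{2+a}$ for a fixed $a>0$. Each input accounts for one of the two logarithms, and the product adds none.

\begin{corollary}\label{cor:many}
Let $A_1,\dots,A_d$ have $n$ unit norm columns and $\delta_\kappa(A_j)\le\delta$, where $r\le\kappa\le n$ and $\delta+\varepsilon\le1$. Put $g=\lfloor c\varepsilon^2\kappa/\gamma\rfloor$. For independent uniform permutations, with probability at least $1-2(d-1)n^{-\gamma}$,
\[
\delta_{\kappa g^{d-1}}\big(A_1\odot A_2\Pi_2\odot\cdots\odot A_d\Pi_d\big)\le\delta^d+\varepsilon .
\]
\end{corollary}

\begin{proof}
We may assume $g\ge1$. Use induction on $d$. The product of the first $d-1$ factors has RIC at most $1$ at order $k_1=\min\{n,\kappa g^{d-2}\}$. By Proposition~\ref{prop:det}, its RIC at order $r$ is at most $\delta^{d-1}$. Apply Theorem~\ref{thm:main} with $k_2=\kappa$.
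\end{proof}

\begin{corollary}\label{cor:cov}
Let $A$ have unit norm columns and $\delta_\kappa(A)\le1/2$, where $C\log^{13}n\le\kappa\le n$. With probability at least $1-2/n$ over $\Pi$, every vector $p$ with at most $\kappa^2/C$ nonzero entries is recovered from the cross covariance \eqref{eq:cov} by $\ell_1$ minimization.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} with $\gamma=1$ and $\varepsilon=1/20$ bounds the RIC by $0.3$, so \cite{CWX} applies.
\end{proof}

\section{Preliminaries for the $k$-RIC Bound}\label{sec:prelim}

\subsection{Counting Large Correlations}

In this subsection $A$ has $m$ rows and $n$ unit norm columns, and $\delta_\kappa(A)\le1$. Thus $\|A_S\|^2\le2$ whenever $|S|\le\kappa$.

\begin{lemma}\label{lem:few}
Let $w\in\CC^m\otimes\CC^d$ and $w_s=(a_s^H\otimes I)w\in\CC^d$.
\begin{enumerate}
\item[(a)] For every $U\subseteq[n]$, $\sum_{s\in U}\|w_s\|^2\le2\lceil|U|/\kappa\rceil\,\|w\|^2$.
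\item[(b)] Fewer than $\kappa$ indices satisfy $\|w_s\|^2>2\|w\|^2/\kappa$. For any $\theta>0$, at most $2\|w\|^2/\theta$ of these indices satisfy $\|w_s\|^2\ge\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|S|\le\kappa$ we have $\sum_{s\in S}\|w_s\|^2=\|(A_S^H\otimes I)w\|^2\le2\|w\|^2$. Splitting $U$ into such sets gives (a). The same inequality rules out $\kappa$ indices with $\|w_s\|^2>2\|w\|^2/\kappa$. Applying it to the set of all such indices gives the last claim.
\end{proof}

For a quadratic form that is spread over many columns, the threshold in (b) can be lowered by a factor of order $\ell$. The price is a factor of order $e^\ell$ in the count.

\begin{lemma}\label{lem:special}
Let $1\le\ell\le\kappa$ and $R>0$. Let $\omega_t\ge0$ satisfy $\sum_t\omega_t\le R^2$ and $\max_t\omega_t\le R^2/\ell$. Then at most $2\kappa e^\ell$ indices $s$ satisfy
\[
\sum_t\omega_t\,|a_s^Ha_t|^2>\frac{48R^2}{\kappa\ell}.
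\]
\end{lemma}

\begin{proof}
By scaling, let $R=1$. Put $\Sigma=\sum_t\omega_ta_ta_t^H$, so that $\operatorname{tr}\Sigma\le1$. Sort the weights in decreasing order and cut them into blocks of length $\kappa$. The largest weight in each block after the first is at most the average weight in the preceding block. Hence
\[
\|\Sigma\|\le2\big(\max_t\omega_t+1/\kappa\big)\le4/\ell .
\]
Let $z$ be a circular complex Gaussian vector with covariance $\Sigma$, and let $\sigma_i$ be the eigenvalues of $\Sigma$. Since $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$,
\[
\EE\,e^{\ell\|z\|^2/8}=\prod_i(1-\ell\sigma_i/8)^{-1}\le e^{\ell/4}.
\]
Therefore $\PP(\|z\|^2>24)\le e^{-11\ell/4}\le e^{-\ell}/2$.

For each index $s$ in the statement, $|a_s^Hz|^2$ is exponentially distributed with mean above $48/(\kappa\ell)$. It exceeds $48/\kappa$ with probability at least $e^{-\ell}$. So $|a_s^Hz|^2>2\|z\|^2/\kappa$ with probability at least $e^{-\ell}/2$. By Lemma~\ref{lem:few}(b) with $d=1$, this inequality holds for fewer than $\kappa$ indices, whatever $z$ is. Taking expectations proves the lemma.
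\end{proof}

\subsection{A Tail Probability for Random Permutations}

\begin{lemma}\label{lem:perm}
Let $\pi$ be a uniformly random bijection between two sets of size $n'$. It takes prescribed values at $j$ given points with probability at most $(e/n')^j$. For any set $\mathcal R$ of pairs and any integer $j\ge1$,
\[
\PP\big(\#\{s:(s,\pi(s))\in\mathcal R\}\ge j\big)\le\Big(\frac{e^2|\mathcal R|}{j\,n'}\Big)^j .
\]
\end{lemma}

\begin{proof}
For $j\le n'$ we have $n'(n'-1)\cdots(n'-j+1)\ge(n'!)^{j/n'}\ge(n'/e)^j$, which gives the first claim. The second follows by a union bound over the at most $(e|\mathcal R|/j)^j$ subsets of $\mathcal R$ of size $j$.
\end{proof}

\subsection{Random Thinning of a Vector}

Fix $\tau>0$. Given $x\in\CC^n$, $\lambda>0$ and $0<p\le1$, put
\[
p_t=\min\big\{1,\ \max\{p,\ \tau|x_t|/\lambda\}\big\},\qquad t\in\supp x .
\]
The \emph{$(p,\lambda)$-thinning} of $x$ is the random vector $x'$ with independent entries, where $x'_t=x_t/p_t$ with probability $p_t$ for $t\in\supp x$, and $x'_t=0$ otherwise. Then $\EE x'=x$, and directly from the definition,
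\begin{equation}\label{eq:thin}
\EE\|x'\|_0\le p\|x\|_0+\frac{\tau\|x\|_1}{\lambda},\qquad
\EE\|x'\|_1=\|x\|_1,\qquad
\EE\|x'\|^2\le\min\Big\{\frac{\|x\|^2}{p},\ \|x\|^2+\frac{\lambda\|x\|_1}{\tau}\Big\}.
\end{equation}
Call a realization \emph{typical} if each of $\|x'\|_0$, $\|x'\|_1$ and $\|x'\|^2$ is at most $400$ times the corresponding right side in \eqref{eq:thin}. By Markov's inequality, $x'$ is typical with probability at least $1-3/400$.

\begin{lemma}\label{lem:thin}
If $|h_t|\le\tau$ on $\supp x$ and $|\sum_th_tx_t|\ge\lambda$, then $\PP(|\sum_th_tx'_t|\ge\lambda/2)\ge1/50$.
\end{lemma}

\begin{proof}
Multiply $h$ by a phase so that $\mu=\sum_th_tx_t\ge\lambda$. Let $X=\operatorname{Re}\sum_th_tx'_t$, with mean $\mu$ and variance $v$. Terms with $p_t=1$ are constant. Every other term differs from its mean by at most $\tau|x_t|/p_t\le\lambda$. Hence $\EE(X-\mu)^4\le3v^2+\lambda^2v$, and
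\[
\EE X^4\le8(\mu^4+3v^2+\mu^2v)\le24(\EE X^2)^2 .
\]
The Paley-Zygmund inequality gives $\PP(X^2\ge\EE X^2/4)\ge(3/4)^2/24>1/50$. Finally, $\EE X^2\ge\lambda^2$.
\end{proof}

\section{Proof of the $k$-RIC Bound (Theorem~\ref{thm:main})}\label{sec:proof}

Put
\[
k_0=\min\{k_1,k_2\},\qquad M=k_1k_2,\qquad L=\gamma\log n,\qquad
\ell=\frac{\log n}{\log k_0},\qquad \tau=\frac{c_1\varepsilon}{L^3}.
\]
The small constants $c,c_1\le1$ are fixed below, and $C_0$ is chosen after them. The constants $C$ do not depend on these three choices. Since $k_0\ge r$, a large $C_0$ ensures that
\begin{equation}\label{eq:large}
n\ge k_0\ge10^7L\,\tau^{-4}.
\end{equation}
In particular $1\le\ell\le\gamma\ell\le L\le k_0$, $e^\ell\le n^{1/4}$ and $k_0^{-1/2}\le\tau^2$.

Let $\Phi=A\odot B\Pi$ and $H=\Phi^H\Phi-I$. The matrix $H$ is Hermitian with zero diagonal, and $\delta_k(\Phi)$ is the maximum of $|v^HHv|$ over $k$-sparse unit vectors $v$. For $x\in\CC^n$ define
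\[
w_s(x)=(a_s^H\otimes I)\Phi x=\sum_tx_t\,(a_s^Ha_t)\,b_{\pi(t)} .
\]
These vectors depend only on the restriction of $\pi$ to $\supp x$, and
\begin{equation}\label{eq:Hx}
(Hx)_s=b_{\pi(s)}^Hw_s(x)\qquad\text{for } s\notin\supp x .
\end{equation}

The proof bounds the number of large entries of $Hx$. A union bound gives a count of order $\ell\|x\|_0$ (Lemma~\ref{lem:count}). A first thinning, together with Lemma~\ref{lem:special}, removes the factor $\ell$ (Lemma~\ref{lem:nolog}). A second thinning makes the count decay with the size of the entries (Lemma~\ref{lem:sum}). Thinning requires the entries of $H$ to be small, so a few columns are set aside at the start and restored at the end.

\subsection{Two Events of High Probability}

\begin{lemma}\label{lem:cover}
With probability at least $1-n^{-\gamma}$, there is a set $T_0\subseteq[n]$ with $|T_0|\le C(\tau^{-4}+L)$ such that $|H_{st}|\le\tau$ for all $s,t\notin T_0$.
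\end{lemma}

\begin{proof}
Let $G_A$ be the graph that joins $s\ne t$ when $|a_s^Ha_t|>\tau$. Define $G_B$ and $G_\Phi$ in the same way. Since $\tau^2>2/k_0$, Lemma~\ref{lem:few}(b) shows that $G_A$ and $G_B$ have degrees at most $D=2/\tau^2$. Every edge of $G_\Phi$ is an edge of $G_A$ that $\pi$ maps to an edge of $G_B$.

There are at most $(enD/(2j))^j$ sets of $j$ disjoint edges in $G_A$. There are at most $(nD)^j$ ways to map their endpoints so that each edge goes to an edge of $G_B$. By Lemma~\ref{lem:perm}, $G_\Phi$ contains $j$ disjoint edges with probability at most
\[
\Big(\frac{enD}{2j}\Big)^j(nD)^j\Big(\frac en\Big)^{2j}=\Big(\frac{e^3D^2}{2j}\Big)^j .
\]
For $j=\lceil e^4D^2/2+L\rceil$ this is at most $e^{-L}=n^{-\gamma}$. Let $T_0$ be the vertex set of a maximal matching of $G_\Phi$.
\end{proof}

For $x\in\CC^n$ and $\lambda>0$, define
\[
\mathcal E(x,\lambda)=\Big\{s\notin\supp x:\ |(Hx)_s|\ge\lambda,\ \ \|w_s(x)\|^2\le k_2\lambda^2/16\Big\}.
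\]
For these indices, $b_{\pi(s)}$ is one of the few columns of $B$ that correlate strongly with $w_s(x)$. Call $U\subseteq[n]$ \emph{admissible for $T$} if $|U|\le2k_1e^\ell$ and, for some $\omega\in\mathbb R^T$,
\[
U=\Big\{s:\ \sum_{t\in T}\omega_t|a_s^Ha_t|^2>1\Big\}.
\]
This notion does not involve $\pi$. At most $(n+1)^{|T|}$ sets are admissible for $T$. Indeed, the defining inequalities correspond to at most $n$ hyperplanes in $\mathbb R^T$. Shrinking $\omega$ slightly moves it off all of them without changing $U$. So $U$ is determined by a region of the arrangement, and there are at most $\sum_{i\le|T|}\binom ni\le(n+1)^{|T|}$ regions.

\begin{lemma}\label{lem:count}
With probability at least $1-n^{-\gamma}$, the following bounds hold for all $x\ne0$, all $\lambda>0$, all $\rho\ge\max\{\|x\|,\|\Phi x\|\}$, and all $U$ admissible for $\supp x$:
\begin{align}
|\mathcal E(x,\lambda)|&\le C\big(\gamma\ell\,\|x\|_0+\tau^2\rho^2/\lambda^2\big),\label{eq:all}\\
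|\mathcal E(x,\lambda)\cap U|&\le C\big(\gamma\,\|x\|_0+\tau^2\rho^2/\lambda^2\big).\label{eq:adm}
\end{align}
\end{lemma}

\begin{proof}
\emph{The event.} Fix a set $T$ of size $t$, where $1\le t\le n/2$. Fix a vector $\tilde x$ supported in $T$ whose entries have real and imaginary parts in $n^{-3}\mathbb Z\cap[-1,1]$. Fix a set $U$ that is admissible for $T$ or equal to $[n]$. Condition on the restriction of $\pi$ to $T$, which determines the vectors $\tilde w_s=w_s(\tilde x)$. For $\lambda>0$ let
\[
\mathcal R=\Big\{(s,u)\in U\times[n]:\ |b_u^H\tilde w_s|\ge\lambda/2,\ \ |b_u^H\tilde w_s|^2>2\|\tilde w_s\|^2/k_2\Big\}.
\]
These sets are nested in $\lambda$, so at most $n^2$ different nonempty ones occur. Let $Z$ be the number of $s\notin T$ with $(s,\pi(s))\in\mathcal R$. The rest of $\pi$ is a uniform bijection between sets of size at least $n/2$. By Lemma~\ref{lem:perm},
\[
\PP(Z\ge j)\le\big(2e^2|\mathcal R|/(jn)\big)^j .
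\]
Consider the two inequalities
\begin{align}
Z&\le2e^2k_0^{1/2}\,|\mathcal R|/n+28\gamma\ell t,\label{eq:Z1}\\
Z&\le2e^2n^{1/4}\,|\mathcal R|/n+56\gamma t.\label{eq:Z2}
\end{align}
Let $j$ be the least integer above the right side. Then \eqref{eq:Z1} fails with probability at most $k_0^{-j/2}=n^{-j/(2\ell)}\le n^{-14\gamma t}$. Likewise, \eqref{eq:Z2} fails with probability at most $n^{-j/4}\le n^{-14\gamma t}$.

For each $t$ there are at most $n^t$ choices of $T$, $n^{7t}$ of $\tilde x$, $n^{2t}$ of $U$ and $n^2$ of $\mathcal R$. So \eqref{eq:Z1} and \eqref{eq:Z2} hold for all choices, except with probability at most
\[
2\sum_{t\ge1}n^{12t-14\gamma t}\le n^{-\gamma}.
\]

\emph{Passing to all vectors.} Assume this event, and take any $x,\lambda,\rho$. By scaling, let $\rho=1$. Put $T=\supp x$. Both claims are trivial if $|T|>n/2$. They are also trivial if $\lambda\le1/n$, because then $\tau^2/\lambda^2\ge n$. Otherwise round $x$ to a grid vector $\tilde x$ supported in $T$, with
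\[
\|x-\tilde x\|_1\le2/n^2\le\min\{1,\lambda/20\}.
\]
Then $\|\Phi\tilde x\|\le2$ and $\|\tilde w_s-w_s(x)\|\le\lambda/20$. For $s\in\mathcal E(x,\lambda)\cap U$, identity \eqref{eq:Hx} gives $|b_{\pi(s)}^H\tilde w_s|\ge\lambda/2$, while $\|\tilde w_s\|\le0.3\lambda\sqrt{k_2}$. Hence $(s,\pi(s))\in\mathcal R$, and so $|\mathcal E(x,\lambda)\cap U|\le Z$.

Apply Lemma~\ref{lem:few}(b) to $B$, and then Lemma~\ref{lem:few}(a) to $A$. This gives
\[
|\mathcal R|\le\frac8{\lambda^2}\sum_{s\in U}\|\tilde w_s\|^2\le\frac{64}{\lambda^2}\Big\lceil\frac{|U|}{k_1}\Big\rceil .
\]
For $U=[n]$ this is at most $128n/(k_0\lambda^2)$, and \eqref{eq:Z1} yields \eqref{eq:all}. For admissible $U$ it is at most $192e^\ell/\lambda^2\le192n^{1/4}/\lambda^2$, and \eqref{eq:Z2} yields \eqref{eq:adm}. In both cases we used $n^{-1/2}\le k_0^{-1/2}\le\tau^2$.
\end{proof}

\subsection{Large Entries of $Hx$}

From now on, fix a permutation for which the conclusions of Lemmas~\ref{lem:cover} and~\ref{lem:count} hold. All further probabilities refer to auxiliary randomness. Fix $k\le\min\{n,c\varepsilon^2M/\gamma\}$, and put
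\[
V=[n]\setminus T_0,\qquad\Delta=\delta_k(\Phi_V),\qquad\Lambda=1+\Delta .
\]
For a $k$-sparse vector $x$ supported in $V$, we may take $\rho^2=\Lambda\|x\|^2$ in Lemma~\ref{lem:count}. Define
\[
N(x,\lambda)=\#\{s\in V\setminus\supp x:\ |(Hx)_s|\ge\lambda\}.
\]
Since $|H_{st}|\le\tau$ on $V\times V$, Lemma~\ref{lem:thin} applies with $h_t=H_{st}$ to every index $s$ counted here.

\begin{lemma}\label{lem:nolog}
Let $x\ne0$ be $k$-sparse and supported in $V$. If $\lambda\ge2200\,\|x\|\sqrt{\Lambda/M}$, then
\[
N(x,\lambda)\le C\Big(\gamma\|x\|_0+\frac{L\tau\|x\|_1}{\lambda}+\frac{L\Lambda\tau^2\|x\|^2}{\lambda^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $\theta=10^{-5}k_2\lambda^2$ and $R^2=k_1\theta/48$. The assumption on $\lambda$ gives $R^2\ge\Lambda\|x\|^2$. Let
\[
F=\{t:\ 0<|x_t|<\lambda/\tau\},\qquad
v_s=\sum_{t\in F}|x_t|^2|a_s^Ha_t|^2,\qquad
U=\{s:\ v_s>\theta/\ell\}.
\]
We split the indices counted by $N(x,\lambda)$ into three classes.

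\emph{Class 1: $\|w_s(x)\|^2\ge\theta$.} We have $\theta=48R^2/k_1>2\|\Phi x\|^2/k_1$. By Lemma~\ref{lem:few}(b), this class has at most $2\Lambda\|x\|^2/\theta\le C\Lambda\tau^2\|x\|^2/\lambda^2$ elements.

\emph{Class 2: $\|w_s(x)\|^2<\theta$ and $s\in U$.} The weights $|x_t|^2$, $t\in F$, sum to at most $R^2$. Each is below $\lambda^2/\tau^2$, which is at most $R^2/\ell$ by \eqref{eq:large}. Since $\theta/\ell=48R^2/(k_1\ell)$, Lemma~\ref{lem:special} gives $|U|\le2k_1e^\ell$. So $U$ is admissible for $\supp x$. The class lies in $\mathcal E(x,\lambda)\cap U$, and \eqref{eq:adm} bounds its size by $C(\gamma\|x\|_0+\Lambda\tau^2\|x\|^2/\lambda^2)$.

\emph{Class 3: $\|w_s(x)\|^2<\theta$ and $s\notin U$.} Suppose that this class has $N_3>0$ elements. Let $x'$ be the $(1/\ell,\lambda)$-thinning of $x$. Only the entries indexed by $F$ are random. For $s$ in the class, independence gives
\[
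\EE\|w_s(x')\|^2=\|w_s(x)\|^2+\sum_{t\in F}(p_t^{-1}-1)|x_t|^2|a_s^Ha_t|^2\le\theta+\ell v_s\le2\theta .
\]
So, except with probability $1/400$,
\[
\|w_s(x')\|^2\le800\,\theta\le k_2(\lambda/2)^2/16 .
\]
Combine this with Lemma~\ref{lem:thin}. With probability at least $1/50-4/400=1/100$, the vector $x'$ is typical and $s\in\mathcal E(x',\lambda/2)$. Summing over $s$, we find a typical realization with $|\mathcal E(x',\lambda/2)|\ge N_3/100$. It is nonzero, so \eqref{eq:all} and \eqref{eq:thin} give
\[
N_3\le C\Big(\gamma\ell\Big(\frac{\|x\|_0}{\ell}+\frac{\tau\|x\|_1}{\lambda}\Big)+\frac{\tau^2\Lambda\,\ell\,\|x\|^2}{\lambda^2}\Big).
\]
Add the three bounds and use $\gamma\ell\le L$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $1\le J\le k$. Let $x$ be supported in $V$, with $\|x\|\le1$ and $\|x\|_0\le J$. For every $S\subseteq V\setminus\supp x$ with $|S|\le J$,
\[
\sum_{s\in S}|(Hx)_s|\le C\Lambda\sqrt J\,\Big(\sqrt{\gamma J/M}+L^2\tau\Big).
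\]
\end{lemma}

\begin{proof}
Put $\lambda_0=88000\sqrt{\Lambda/M}$. Take $\lambda\ge\lambda_0$ with $N(x,\lambda)>0$, and let $x'$ be the $(\lambda_0^2/\lambda^2,\lambda)$-thinning of $x$. By Lemma~\ref{lem:thin} and the averaging used above, some typical realization satisfies $N(x',\lambda/2)\ge N(x,\lambda)/100$.

This realization has $0<\|x'\|\le20\lambda/\lambda_0$, so Lemma~\ref{lem:nolog} applies to it at the level $\lambda/2$. Using \eqref{eq:thin} and $\|x\|_1\le\sqrt J$, we obtain
\[
N(x,\lambda)\le C\Big(\frac{\gamma J\lambda_0^2}{\lambda^2}+\frac{L\tau\sqrt J}{\lambda}
+\frac{L\Lambda\tau^2}{\lambda^2}\Big(1+\frac{\lambda\sqrt J}{\tau}\Big)\Big)
\le\frac{\beta^2}{\lambda^2}+\frac\alpha\lambda ,
\]
where
\[
\beta^2=C\Lambda\big(\gamma J/M+L\tau^2\big),\qquad \alpha=C\Lambda L\tau\sqrt J\ \ge\ \tau\sqrt J .
\]
Every $s\in S$ has $|(Hx)_s|\le\tau\sqrt J$. Integrating the number of entries above each level gives
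\begin{align*}
\sum_{s\in S}|(Hx)_s|
&\le J\lambda_0+\int_0^\infty\min\{J,\beta^2/\lambda^2\}\,d\lambda+\int_0^{\tau\sqrt J}\min\{J,\alpha/\lambda\}\,d\lambda\\
&\le J\lambda_0+2\beta\sqrt J+\alpha(1+\log J).
\end{align*}
The claim follows, since $\Lambda\ge1$ and $1+\log J\le2L$.
\end{proof}

\subsection{The RIC of the Columns Outside $T_0$}

Let $v$ be a $k$-sparse unit vector supported in $V$. Write $v=x+y$ by assigning each entry to $x$ or to $y$ with an independent fair coin. Since $H$ has zero diagonal,
\[
v^HHv=4\,\EE\,y^HHx .
\]
Rank the nonzero entries of $v$ by decreasing modulus. Let $I_j$ be the set of positions with ranks $2^j,\dots,2^{j+1}-1$, for $j\ge0$ with $2^j\le k$. There are at most $3L$ such blocks, and $|v_s|\le2^{-j/2}$ on $I_j$. Let $x_j,y_j$ be the restrictions of $x,y$ to $I_j$, and put $x_{\le j}=\sum_{i\le j}x_i$ and $y_{<j}=\sum_{i<j}y_i$. Then
\[
|y^HHx|\le\sum_j\Big(|y_j^HHx_{\le j}|+|x_j^HHy_{<j}|\Big).
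\]
In each term the two vectors have disjoint supports, of size at most $J=\min\{2^{j+1},k\}$. The left vector has entries of modulus at most $2^{-j/2}$, and the right vector has norm at most $1$. Lemma~\ref{lem:sum} therefore bounds each term by $C\Lambda(\sqrt{\gamma2^j/M}+L^2\tau)$. Summing over $j$ and maximizing over $v$, we get
\[
\Delta\le C(1+\Delta)\Big(\sqrt{\gamma k/M}+L^3\tau\Big)\le C(1+\Delta)\big(\sqrt c+c_1\big)\varepsilon .
\]
Choose $c$ and $c_1$ so small that $C(\sqrt c+c_1)\le1/9$. Then
\begin{equation}\label{eq:Delta}
\Delta\le\varepsilon/8 .
\end{equation}

\subsection{Restoring the Columns in $T_0$}

Now let $v$ be any $k$-sparse unit vector. Write $v=x+y$, with $x$ supported in $T_0$ and $y$ in $V$. For large $C_0$ we have $|T_0|\le r\le k_0$, so $\|\Phi x\|^2\le2$ by Proposition~\ref{prop:det}.

Let $\lambda>8/\sqrt M$. By Lemma~\ref{lem:few}(b), at most $64/(k_2\lambda^2)$ indices have $\|w_s(x)\|^2>k_2\lambda^2/16$. Together with \eqref{eq:all}, this gives
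\[
\#\{s\in V:\ |(Hx)_s|\ge\lambda\}\le C_1\big(L|T_0|+\tau^2/\lambda^2\big)
\]
for a universal constant $C_1$. Let $h_1\ge h_2\ge\cdots$ be the numbers $|(Hx)_s|$, $s\in V$. Taking $\lambda=h_j$ whenever $h_j>8/\sqrt M$, we find
\[
h_j^2\le\frac{64}M+\frac{2C_1\tau^2}j\qquad\text{for } j>2C_1L|T_0| .
\]
Let $T_1\subseteq V$ be the set of positions of the $h_j$ with $j\le2C_1L|T_0|$. Split $y=y_1+y_2$, with $y_1$ supported in $T_1$ and $y_2$ outside $T_1$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cross}
|y_2^HHx|^2\le\frac{64k}M+2C_1\tau^2(1+\log n)\le\frac{\varepsilon^2}{16},
\end{equation}
after decreasing $c$ and $c_1$ if necessary. We now fix $C_0$ so large that \eqref{eq:large} holds and
\[
|T_0|+|T_1|\le CL(\tau^{-4}+L)\le C_0\,\varepsilon^{-4}L^{13}\le r .
\]
Then $x+y_1$ is $r$-sparse. Expand
\[
v^HHv=(x+y_1)^HH(x+y_1)+y^HHy-y_1^HHy_1+2\operatorname{Re}\,y_2^HHx .
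\]
Proposition~\ref{prop:det} bounds the first term, \eqref{eq:Delta} the next two, and \eqref{eq:cross} the last. Hence
\[
|v^HHv|\le\delta_r(A)\,\delta_r(B)+\frac\varepsilon4+\frac\varepsilon2 .
\]
The events of Lemmas~\ref{lem:cover} and~\ref{lem:count} do not depend on $k$, and they hold together with probability at least $1-2n^{-\gamma}$. This proves Theorem~\ref{thm:main}. \hfill$\square$

\section{Conclusions}\label{sec:concl}

For almost every pairing of the columns, the Khatri-Rao product multiplies both the RIP orders and the RICs of its inputs, up to a constant factor in the former and a small additive error in the latter. The quadratic gain in sparsity therefore does not depend on the distribution of the entries. It requires only that the inputs be restricted isometries and that their columns not be paired in an exceptional way.

Two questions remain. We have not optimized the polylogarithmic lower bound on the input orders, and we do not know whether it is needed. Also, Theorem~\ref{thm:main} does not identify any particular good pairing. It therefore does not decide whether the matrices of random antenna arrays \cite{HRS}, whose pairing is fixed by the geometry, satisfy the RIP at nearly quadratic order.

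\appendix[Proof of Proposition~\ref{prop:sharp}]

(a) Let $A=[O_1,\dots,O_{n/m}]$, where the $O_j$ are independent Haar distributed orthogonal matrices. Fix a real unit vector $x$ with blocks $x_j$. Then $Ax$ has the law of $\sum_j\|x_j\|u_j$, with $u_j$ independent and uniform on the unit sphere. The norm of this sum is a $1$-Lipschitz function of $(u_j)$ with second moment $1$. Concentration on a product of spheres \cite{Ledoux} gives
\[
\PP\big(\big|\|Ax\|^2-1\big|>t\big)\le2e^{-t^2m/C},\qquad 0<t<1 .
\]
The net argument of \cite{BDDW} then gives $\delta_\kappa(A)\le1/2$ for $\kappa\le c'm/\log n$, with positive probability. For a real matrix, the RICs over real and complex vectors agree. On the other hand, the vectors $a_s\otimes a_s$ from any one block sum to $\operatorname{vec}(I)$. So the indicator vectors of the first two blocks have the same image under $A\odot A$.

(b) For $0<\mu\le1$, the matrix $(1-\mu)I+\mu\mathbf 1\mathbf 1^T$ is the Gram matrix of $n$ unit vectors, and their $k$-RIC is $(k-1)\mu$. Take $\mu=1/k_1$ for $A$ and $\mu=1/k_2$ for $B$. For every permutation, the Gram matrix of the product has the same form with $\mu=1/(k_1k_2)$.

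(c) Let the Gram matrix of $A$ be $I+\delta P$, where $P$ is the adjacency matrix of a perfect matching. Then $\delta_k(A)=\delta$ for all $k\ge2$. If $\pi$ maps some edge of the matching to an edge, then $\delta_2(A\odot A\Pi)=\delta^2$. By the Bonferroni inequality, this happens with probability at least
\[
\frac{n/2}{n-1}-\binom{n/2}{2}\frac1{(n-1)(n-3)}\ \ge\ \frac13 .
\]
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp. 4203--4215, 2005.

\bibitem{CWX} T.~T. Cai, L.~Wang, and G.~Xu, ``New bounds for restricted isometry constants,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp. 4388--4394, 2010.

\bibitem{KM} S.~Khanna and C.~R. Murthy, ``On the restricted isometry of the columnwise Khatri-Rao product,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~5, pp. 1170--1183, 2018; arXiv:1709.05789.

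\bibitem{PV} P.~Pal and P.~P. Vaidyanathan, ``Pushing the limits of sparse support recovery using correlation information,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~3, pp. 711--726, 2015.

\bibitem{DB} M.~F. Duarte and R.~G. Baraniuk, ``Kronecker compressive sensing,'' \emph{IEEE Trans. Image Process.}, vol.~21, no.~2, pp. 494--504, 2012.

\bibitem{SB} N.~D. Sidiropoulos and R.~Bro, ``On the uniqueness of multilinear decomposition of $N$-way arrays,'' \emph{J. Chemometrics}, vol.~14, no.~3, pp. 229--239, 2000.

\bibitem{RFKEW} I.~Roth, A.~Flinth, R.~Kueng, J.~Eisert, and G.~Wunder, ``Hierarchical restricted isometry property for Kronecker product measurements,'' arXiv:1801.10433, 2018.

\bibitem{KMc} S.~Khanna and C.~R. Murthy, ``Corrections to `On the restricted isometry of the columnwise Khatri-Rao product','' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~9, pp. 2387--2388, 2019.

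\bibitem{FJ} A.~Fengler and P.~Jung, ``On the restricted isometry property of centered self Khatri-Rao products,'' arXiv:1905.09245, 2019.

\bibitem{ALPT} R.~Adamczak, A.~E. Litvak, A.~Pajor, and N.~Tomczak-Jaegermann, ``Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling,'' \emph{Constr. Approx.}, vol.~34, no.~1, pp. 61--88, 2011.

\bibitem{GLPT} O.~Gu\'edon, A.~E. Litvak, A.~Pajor, and N.~Tomczak-Jaegermann, ``On the interval of fluctuation of the singular values of random matrices,'' \emph{J. Eur. Math. Soc.}, vol.~19, no.~5, pp. 1469--1505, 2017.

\bibitem{Tik} K.~Tikhomirov, ``Sample covariance matrices of heavy-tailed distributions,'' \emph{Int. Math. Res. Not.}, vol. 2018, no.~20, pp. 6254--6289, 2018.

\bibitem{BCMV} A.~Bhaskara, M.~Charikar, A.~Moitra, and A.~Vijayaraghavan, ``Smoothed analysis of tensor decompositions,'' in \emph{Proc. 46th ACM Symp. Theory of Computing}, 2014, pp. 594--603.

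\bibitem{HRS} M.~H\"ugel, H.~Rauhut, and T.~Strohmer, ``Remote sensing via $\ell_1$-minimization,'' \emph{Found. Comput. Math.}, vol.~14, pp. 115--150, 2014.

\bibitem{RHE} M.~Rossi, A.~M. Haimovich, and Y.~C. Eldar, ``Spatial compressive sensing for MIMO radar,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~2, pp. 419--430, 2014.

\bibitem{KW} F.~Krahmer and R.~Ward, ``New and improved Johnson-Lindenstrauss embeddings via the restricted isometry property,'' \emph{SIAM J. Math. Anal.}, vol.~43, no.~3, pp. 1269--1281, 2011.

\bibitem{KR} S.~P. Kasiviswanathan and M.~Rudelson, ``Restricted isometry property under high correlations,'' arXiv:1904.05510, 2019.

\bibitem{RV} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, no.~8, pp. 1025--1045, 2008.

\bibitem{Paouris} R.~Adamczak, R.~Lata{\l}a, A.~E. Litvak, K.~Oleszkiewicz, A.~Pajor, and N.~Tomczak-Jaegermann, ``A short proof of Paouris' inequality,'' \emph{Canad. Math. Bull.}, vol.~57, no.~1, pp. 3--8, 2014.

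\bibitem{HR} I.~Haviv and O.~Regev, ``The restricted isometry property of subsampled Fourier matrices,'' arXiv:1507.01768, 2015.

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, no.~3, pp. 253--263, 2008.

\bibitem{Ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\end{thebibliography}

\end{document}
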